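# How Much Are Prior Tasks Worth in Optimizing Risk Measures? Minimax Rates under a Shared Maximizer

Claude

*Autonomous unpublished manuscript*

## Abstract

*Meta-Bayesian optimization* (meta-BO) of risk measures regards a prior task as useful when it shares the maximizer of the current task. Existing guarantees do not say how much such tasks help. This paper answers that question in terms of minimax simple regret, when $N$ i.i.d. tasks share a maximizer and the learner chooses $n$ evaluations with Gaussian noise in each.

On a fixed finite domain, for large $n$ and $2\le N\le e^n$, the rate is $(nN)^{-1/2}$ for the expectation. With three or more scenarios, it is only $(n\log N)^{-1/2}$ for the worst case, for *conditional value-at-risk* (CVaR), and for *value-at-risk* (VaR) with equiprobable scenarios.

For the worst case of a $\nu$-Hölder function of $d$ decision and $d'$ environmental variables, with $\log N$ at most a small power of $n$, the rate is
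$$(nN)^{-\nu/(2\nu+d+d')}+(n\log N)^{-\nu/(2\nu+d')}.$$
This holds up to powers of $\log n$, and up to constants once $N$ exceeds a fixed power of $n$. It also holds with $d'=0$ for the finite-scenario risk measures above, under Hölder or Matérn smoothness. In these settings, prior tasks can pay for the whole search over decisions, after which they multiply the budget by only $\log N$.

## 1 Introduction

A design tuned in a simulator must later work under unfavorable conditions. *Bayesian optimization* (BO) of risk measures therefore maximizes the worst case (Bogunovic et al., 2018), VaR or CVaR (Cakmak et al., 2020; Nguyen et al., 2021a;b) of an expensive function. Most analyses, including recent ones (Inatsu, 2025; Margraf et al., 2026), treat a single task.

Nguyen et al. (2024) introduced prior tasks with *meta-VBO*. Their principle is to transfer only the location of the maximizer, which survives rescaling and shifting of the function. Their regret bounds, however, are the same whatever the prior tasks are. This leaves open the question that motivates meta-BO: how many evaluations do useful tasks save?

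For risk-neutral objectives, transfer has been analyzed under a common Gaussian process prior (Wang et al., 2018), small function gaps (Dai et al., 2022), and a small set of optimal arms (Azizi et al., 2022). Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove limits for classification tasks with a common optimum, caused by the unknown relevance of each source. Our tasks are identically distributed, and our obstruction comes from the risk measure itself.

In this paper, we give what are, to our knowledge, the first minimax rates for meta-BO of risk measures with a shared maximizer. On finite domains, expectations are the only concave or polyhedral risk measures that gain more than a power of $\log N$ (Sec. 3.1). On continuous decision domains, the regret splits into a search cost, which the tasks share, and a cost of evaluating risk, which they barely share (Secs. 3.2 and 3.3). The lower bounds hold however the $n$ queries of each prior task were chosen. The upper bounds require the learner to choose them.

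The closest technical work concerns the estimation of nonsmooth functionals, where moment matching yields logarithmic gains (Lepski et al., 1999; Cai and Low, 2011; Vinayak et al., 2019; Wu and Yang, 2019). We borrow that method, but three difficulties remain.

**First**, hardness of estimation does not imply hardness of optimization when *every* task has the same maximizer. We construct families of tasks that satisfy this constraint exactly.

**Second**, the learner chooses adaptively among a growing number of scenarios. We control it by bounding a likelihood ratio at complex parameter values (Lemma A.5).

**Third**, no single task can afford an accurate fit of its function. We spread the fit across tasks by multilevel sampling (Heinrich, 2001; Giles, 2008). We recover the final $\log N$ by deconvolution (Stefanski and Carroll, 1990) and by Chebyshev extrapolation in the spirit of Nisan and Szegedy (1994).

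## 2 Preliminary

### 2.1 BO of Risk Measures

A task is a function $f:\mathcal X\times\mathcal Z\to[-B,B]$ of a decision $x$ and a scenario $z$. A query at $(x,z)$ returns $f(x,z)$ plus independent $\mathcal N(0,1)$ noise.

A *risk measure* is a monotone functional $\rho$ on bounded measurable functions of $z$ such that $\rho(au+b)=a\rho(u)+b$ for $a\ge0$ and $b\in\mathbb R$. Consequently,
$$|\rho(u)-\rho(v)|\le\|u-v\|_\infty .\tag{1}$$
For a known random variable $Z$ and $\alpha\in(0,1)$, the examples are $\mathbb Eu(Z)$, the worst case $\inf_zu(z)$, and
$$\mathrm{VaR}_\alpha(u)\triangleq\inf\{\gamma:P(u(Z)\le\gamma)\ge\alpha\},\qquad \mathrm{CVaR}_\alpha(u)\triangleq\frac1\alpha\int_0^\alpha\mathrm{VaR}_{\alpha'}(u)\,d\alpha'.$$
We write $\rho_f(x)\triangleq\rho(f(x,\cdot))$ and $r_f(x)\triangleq\max_{x'}\rho_f(x')-\rho_f(x)$.

Suppose $\mathcal Z$ has $m$ points, each of positive probability. We call $\rho$ *polyhedral* if $\mathbb R^m$ is a finite union of polyhedral cones on each of which $\rho$ is linear. All four examples are polyhedral. The *rank* of $\rho$ is the least number of linear forms of $u$ that determine $\rho(u)$. Rank one means that $\rho$ is an expectation.

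The worst case, CVaR, and VaR with equiprobable scenarios all have rank $m$. Indeed, a smaller rank would make $\rho$ invariant along some $v\neq0$, so that $\rho(v)=\rho(-v)=0$. For the first two, $\rho(v)<\mathbb Ev(Z)$ unless $v$ is constant, which forces $v=0$. The third equals each coordinate on some open set, which also forces $v=0$.

### 2.2 Meta-BO of Risk Measures

Tasks $f_1,\dots,f_N$, with $N\ge2$, are drawn i.i.d. from an unknown distribution $\Pi$ on a known class $\mathcal F$. The last one is the current task. The learner visits the tasks in order, makes at most $n$ queries in each, and recommends $\hat x$. It may randomize and use all earlier observations.

We call $\Pi$ *useful* if one decision maximizes $\rho_f$ for $\Pi$-almost every $f$. The minimax regret is
$$\mathcal R(n,N)\triangleq\inf_{\text{learners}}\ \sup_{\text{useful }\Pi}\ \mathbb E\,r_{f_N}(\hat x).$$

In the **finite setting**, $\mathcal X$ and $\mathcal Z$ are finite and $|\mathcal X|\ge2$. The class $\mathcal F$ is a centered ball in the *reproducing kernel Hilbert space* (RKHS) of a strictly positive definite kernel, such as the squared exponential kernel. It thus contains every $f$ with $\|f\|_\infty\le b$, for some $b>0$.

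In the **smooth setting**, $\mathcal X=[0,1]^d$ with $d\ge1$. Either $\mathcal Z=[0,1]^{d'}$, or $\mathcal Z$ is finite and we put $d'=0$. Every $f\in\mathcal F$ is continuous and satisfies the following condition for some $\nu>0$.

> **(P)** On each cube of side $h\le1$ in its domain, $f$ is uniformly within $Bh^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$.

For finite $\mathcal Z$, (P) applies to each $f(\cdot,z)$. Hölder balls and Matérn RKHS balls of smoothness $\nu$ satisfy (P) (App. A.1).

Throughout, $D\triangleq d+d'$ and $\Lambda\triangleq\log(nN)$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $\rho$, the domain and $\mathcal F$.

## 3 The Worth of Useful Prior Tasks

### 3.1 Finite Domains

**Theorem 3.1** (proved in App. B). *In the finite setting, let $n\ge|\mathcal X||\mathcal Z|$ and $2\le N\le e^n$.*

1. *If $\rho$ is an expectation, then $\mathcal R(n,N)\asymp(nN)^{-1/2}$.*
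2. *For every risk measure, $\mathcal R(n,N)\le C(n\log N)^{-1/2}$.*
3. *If $\rho$ is polyhedral of rank at least three, then $\mathcal R(n,N)\asymp(n\log N)^{-1/2}$.*
4. *If $\rho$ is concave or polyhedral, and is not an expectation, then $\mathcal R(n,N)\ge c(n\log^3N)^{-1/2}$.*

In case 3, reducing the regret by a large factor $s$ thus takes $e^{\Theta(s^2)}$ tasks within the stated range. An expectation needs only $\Theta(s^2)$.

To see the obstruction, take the worst case over three scenarios. Give two decisions the outcome vectors $\delta(t,-t,0)$ and $\delta(t,-t,-1)$. The first is better when $t=0$, and they tie when $|t|\ge1$. Mix these tasks with their mirror images, in which the decisions are swapped. To identify the shared maximizer, the learner must find out which half of the population has mass at $t=0$. Noise hides this from all $N$ tasks when $\delta$ is a small multiple of $(n\log N)^{-1/2}$.

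### 3.2 Sharing the Search across Tasks

Let $h_\ell=2^{-\ell}$ and $e_\ell=h_\ell^\nu$ for $\ell=0,\dots,L$. Let $Q_\ell(x)\subset\mathcal X$ be the dyadic cube of side $h_\ell$ containing $x$. A *probe* of such a cube $Q$ in task $\tau$ fits $f_\tau$ on $Q\times\mathcal Z$ to accuracy $O(e_\ell)$. Applying $\rho$ to the fit gives an estimate $\hat\rho_{\tau,\ell}$ on $Q$.

At each level, every task draws a uniformly random set $I_{\tau,\ell}$ containing a fraction $p_\ell$ of the cubes. It probes these cubes and their parents, running no probe twice. With $\hat\rho_{\tau,-1}=0$, the learner maximizes
$$\hat F(x)\triangleq\frac1N\sum_{\tau=1}^N\sum_{\ell=0}^L\frac{\mathbb 1\{Q_\ell(x)\in I_{\tau,\ell}\}}{p_\ell}\big(\hat\rho_{\tau,\ell}(x)-\hat\rho_{\tau,\ell-1}(x)\big)\tag{2}$$
over a fine grid. App. C specifies the parameters and proves the following bound.

**Theorem 3.2.** *In the smooth setting, for every risk measure and all $n\ge1$ and $N\ge2$,*
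$$\mathcal R(n,N)\le C\Big(\frac{\Lambda^3}{nN}\Big)^{\frac\nu{2\nu+d+d'}}+C\Big(\frac{\Lambda^2}{n}\Big)^{\frac\nu{2\nu+d'}}.$$

The exponent of the second term does not involve $d$, but that term does not decrease with $N$.

### 3.3 The Limit of Transfer

Both terms are necessary in the following two cases.

- **(W)** $\rho$ is the worst case, $d'\ge1$, and $\mathcal F$ is a centered $\nu$-Hölder ball on $[0,1]^D$.
- **(S)** $\mathcal Z$ is finite and $\rho$ is polyhedral of rank at least three. The class $\mathcal F$ consists of all $f$ whose slices $f(\cdot,z)$ lie in a given centered $\nu$-Hölder ball or Matérn-$\nu$ RKHS ball.

**Theorem 3.3** (proved in App. D). *In cases (W) and (S), there are $a,n_0>0$ such that, for $n\ge n_0$ and $2\le N\le\exp(n^a)$,*
$$\mathcal R(n,N)\ge c\,(nN)^{-\frac\nu{2\nu+d+d'}}+c\,(n\log N)^{-\frac\nu{2\nu+d'}}.$$

**Theorem 3.4** (proved in App. E). *In cases (W) and (S), there are $a,A,n_0>0$ such that, for $n\ge n_0$ and $n^A\le N\le\exp(n^a)$,*
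$$\mathcal R(n,N)\asymp(n\log N)^{-\frac\nu{2\nu+d'}}.$$

Together, Theorems 3.2 and 3.4 match Theorem 3.3 up to powers of $\log n$ over its whole range. Up to such factors, the first $n^{d/(2\nu+d')}$ tasks are as valuable as identical copies of the current task. Beyond that point, polynomial improvement stops.

The experiments of Nguyen et al. (2024) build useful tasks by rescaling or shifting one function. Such tasks share much more than a maximizer, and they escape this limit.

**Proposition 3.5** (proved in App. F). *Let $\Pi$ be useful. Suppose that $\rho$ is an expectation, or that $f_\tau=a_\tau g+b_\tau$ for one function $g$ and scalars $a_\tau\ge0$ and $b_\tau$. Then regret $C(nN)^{-1/2}$ is achievable in the finite setting with $n\ge|\mathcal X||\mathcal Z|$. Regret $C(\Lambda/(nN))^{\nu/(2\nu+D)}$ is achievable in the smooth setting.*

*Remark* 3.6 (Harmful prior tasks). For arbitrary $\Pi$, all our upper bounds hold with the extra term $\inf_x\mathbb E_\Pi r_f(x)$, by Lemma A.1.

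One can also add the overlapping condition of Nguyen et al. (2024) as a safeguard. Run the algorithm with budget $n/2$. Use the rest of the current task's budget for an estimate $\tilde\rho$ with $\|\tilde\rho-\rho_{f_N}\|_\infty\le w$ with high probability. Keep $\hat x$ if $\tilde\rho(\hat x)\ge\max\tilde\rho-2w$, and otherwise recommend the maximizer of $\tilde\rho$. On that event a switch is always an improvement, so the regret is at most $\min\{r_{f_N}(\hat x),4w\}$ for any prior tasks.

*Remark* 3.7 (Cumulative regret). A learner may recommend a uniformly random one of its $n$ queries in the current task. Our lower bounds, multiplied by $n$, therefore also bound the cumulative regret on that task from below.

## 4 Conclusion

In the settings above, a shared maximizer lets tasks divide the search for a good decision. It reduces the cost of evaluating that decision's risk only logarithmically. Larger worst-case gains need further shared structure, such as that of Proposition 3.5.

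We have not determined the power of $\log N$ for rank two. For continuous $\mathcal Z$, our matching lower bound covers only the worst case over Hölder balls. The hard distributions contain tasks with tied decisions, so we make no claim under a uniform gap assumption. Matching upper bounds on the cumulative regret summed over all tasks also remain open.

## Reproducibility Statement

This work is theoretical. Sec. 2 and the theorem statements give the assumptions, and Apps. A–F contain the proofs.

## A Auxiliary Lemmas

The *transcript* of a task records its queries, its observations and the learner's randomization.

### A.1 Upper Bounds

Let $F\triangleq N^{-1}\sum_\tau\rho_{f_\tau}$. A finite set $\mathcal X_0\subset\mathcal X$ is an *$\eta$-net* if each $x$ has an $x'\in\mathcal X_0$ with $|\rho_f(x)-\rho_f(x')|\le\eta$ for all $f\in\mathcal F$.

**Lemma A.1.** *Query the tasks independently, each by the same strategy. Let $\hat F$ be a symmetric function of the $N$ transcripts. Let $\hat x$ maximize $\hat F$ on an $\eta$-net $\mathcal X_0$, with ties broken in a fixed order. Then*
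$$\mathbb E\,r_{f_N}(\hat x)\le\inf_x\mathbb E_\Pi r_f(x)+\eta+2\,\mathbb E\min\Big\{B,\max_{\mathcal X_0}|\hat F-F|\Big\}.$$

*Proof.* By exchangeability, $\mathbb E\,r_{f_N}(\hat x)=\mathbb E\,N^{-1}\sum_\tau r_{f_\tau}(\hat x)$. For any fixed $x$, this equals $\mathbb E_\Pi r_f(x)+\mathbb E[F(x)-F(\hat x)]$. Replace $x$ by its net point $x'$ at cost $\eta$. Then use $\hat F(\hat x)\ge\hat F(x')$ and $|F|\le B$. ∎

The first term vanishes when $\Pi$ is useful.

**Local fits.** On a cube of side $h$, take the tensor grid with $\lfloor\nu\rfloor+2$ equally spaced nodes per axis. Estimate $f$ at each node and interpolate. Interpolation reproduces the polynomial in (P), and its operator norm does not depend on $h$. Hence
$$\text{uniform error of the fit}\le C\,(h^\nu+\text{largest error at a node}).\tag{3}$$

**Nets.** The polynomial in (P) is bounded by $2B$ on its cube, so its gradient there is at most $C/h$. By (1), a grid of mesh $h^{1+\nu}$ is a $Ch^\nu$-net. Thus $\eta$-nets of size polynomial in $1/\eta$ exist.

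**Property (P).** For Hölder balls, (P) is Taylor's theorem. A function in a Matérn ball has an extension whose Fourier transform satisfies $\int|\hat f(\omega)|^2(1+|\omega|^2)^{\nu+D/2}d\omega\le C$. By Cauchy–Schwarz, the frequencies above $1/h$ contribute at most $Ch^\nu$ in supremum norm. The remaining part has derivatives of order $j=\lfloor\nu\rfloor+1$ bounded by $Ch^{\nu-j}$. Taylor's theorem applied to that part gives (P).

### A.2 Lower Bounds

Let $d_n(\Pi,\Pi')$ be the supremum, over $n$-query strategies, of the total variation distance between the transcripts of one task drawn from $\Pi$ and one drawn from $\Pi'$. It is jointly convex and satisfies the triangle inequality.

**Lemma A.2.** *For $i=1,2$, let $\Pi_i$ be useful and satisfy $\Pi_i\ge w\Gamma_i$, where $\Gamma_i$ is a finitely supported distribution. Suppose that $r_f(x)+r_g(x)\ge\Delta$ for all $x$, all $f\in\operatorname{supp}\Gamma_1$ and all $g\in\operatorname{supp}\Gamma_2$. If*
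$$N\,d_n(\Pi_1,\Pi_2)\le\tfrac14\quad\text{and}\quad d_n(\Gamma_1,\Gamma_2)\le\tfrac14,$$
*then $\mathcal R(n,N)\ge w\Delta/4$.*

*Proof.* Let $P_i$ be the law of the interaction with prior tasks from $\Pi_i$ and the current task from $\Gamma_i$. Coupling one task at a time gives $\mathrm{TV}(P_1,P_2)\le1/2$. Put $a_i(x)=\min_{f\in\operatorname{supp}\Gamma_i}r_f(x)$. The regret under $\Pi_i$ is at least $w\,\mathbb E_{P_i}a_i(\hat x)$. Since $a_i\ge0$ and $a_1+a_2\ge\Delta$, the two regrets sum to at least $w\Delta/2$. ∎

In all lower bounds, $k\triangleq2\lceil\log_2(4N)\rceil$. Thus $k\asymp\log N$ and $N2^{-k/2}\le1/4$.

**Lemma A.3.** *There are finitely supported distributions $\mu_0,\mu_1$ on $[-1,1]$ such that:*

1. *their first $k$ moments agree, and their second moment is $1/(k+1)$;*
2. *$\mu_0(\{0\})\ge1/2$ and $\mu_1(\{0\})=0$;*
3. *neither has mass in $0<|s|<1/(k+1)$.*

*Proof.* Let $\Phi(\theta)=\sum_{|j|\le k}(1-\frac{|j|}{k+1})e^{\mathrm ij\theta}\ge0$ be the Fejér kernel. Put $M=2k+2$ and $\theta_j=\pi j/M$ for $0\le j<2M$. Place mass $\Phi(\theta_j)/M$ at $\sin\theta_j$, using even $j$ for $\mu_0$ and odd $j$ for $\mu_1$.

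An equally spaced $M$-point rule integrates trigonometric polynomials of degree below $M$ exactly. For $0\le l\le k$, both $l$-th moments therefore equal $\frac1{2\pi}\int_0^{2\pi}\Phi(\theta)\sin^l\theta\,d\theta$. This is $1$ for $l=0$ and $1/(k+1)$ for $l=2$.

The sine vanishes only at the even indices $0$ and $M$, and $\Phi(0)/M=1/2$. At all other indices, $|\sin\theta_j|\ge\sin(\pi/M)\ge2/M$. ∎

The next lemma uses the Hermite calculation of Cai and Low (2011).

**Lemma A.4.** *Let $\|g\|_\infty\le1$. Let $\Pi,\Pi'$ be the laws of $f^0+sg$ under two distributions of $s\in[-\bar s,\bar s]$ whose first $K$ moments agree. If $n\bar s^2\le K/12$, then $d_n(\Pi,\Pi')\le2^{-K}$.*

*Proof.* By sufficiency, one observation from $\mathcal N(\sqrt n\,s,1)$ can be converted into $n$ independent $\mathcal N(s,1)$ variables $w_t$. Answer the $t$-th query $q$ with
$$f^0(q)+g(q)w_t+\sqrt{1-g(q)^2}\,\xi_t,$$
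where $\xi_t$ is a fresh standard normal variable. This simulates any adaptive strategy, so it suffices to compare the two mixtures of $\mathcal N(\sqrt n\,s,1)$.

The density of $\mathcal N(\theta,1)$ relative to $\mathcal N(0,1)$ is $\sum_j\theta^jH_j/j!$, where the Hermite polynomials $H_j$ are orthogonal with squared norms $j!$. The squared $L^2$ distance between the two relative mixture densities is thus at most
$$4\sum_{j>K}\frac{(n\bar s^2)^j}{j!}\le4\sum_{j>K}4^{-j}\le4^{1-K}.$$
Total variation is at most half the $L^2$ distance. ∎

**Lemma A.5.** *Let $g_1,\dots,g_m$ have disjoint supports and satisfy $\|g_j\|_\infty\le\varepsilon$. Draw $p\in[0,\bar p]$, where $0<\bar p\le1/32$. Include each $j$ in a set $S$ independently with probability $p$, and put $f=f^0+\sum_{j\in S}g_j$. If two distributions of $p$ have the same first $K$ moments, then the resulting laws of $f$ satisfy*
$$d_n\le16^{-K}\exp(128\,\bar p\,n\varepsilon^2).$$

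*Proof.* Fix a strategy, and take all expectations under $f^0$. Let $1+W_j$ be the likelihood ratio of $f^0+g_j$ to $f^0$. Because the supports are disjoint, the likelihood ratio for a given $p$ is the polynomial
$$\mathcal L(p)=\prod_j(1+pW_j)=\sum_lA_lp^l.$$

Now let $p$ be *complex* with $|p|\le1/2$. For $W>-1$, define
$$\Psi(W)=1+W\operatorname{Re}p+8|p|\big(W-\log(1+W)\big).$$
We claim that $\Psi(W)\ge\max\{|1+pW|,1/2\}$. Note that $W-\log(1+W)\ge\min\{W^2,|W|\}/4$.

- If $|W|\le1$, then $\sqrt{1+y}\le1+y/2$ gives $|1+pW|\le1+W\operatorname{Re}p+|p|^2W^2/2\le\Psi(W)$. Also $\Psi(W)\ge1-|p|$.
- If $W>1$, then $\Psi(W)\ge1+|p|W$, which dominates both quantities.

A query changes at most one $W_j$. Conditionally on the past, the increment of $W_j$ has mean zero, and that of $-\log(1+W_j)$ has mean at most $\varepsilon^2/2$. The expected increment of $\Psi(W_j)$ is therefore at most $4|p|\varepsilon^2\le8|p|\varepsilon^2\Psi(W_j)$. Since $\Psi(0)=1$, induction over the queries gives
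$$\mathbb E|\mathcal L(p)|\le\mathbb E\prod_j\Psi(W_j)\le\exp(8|p|n\varepsilon^2).$$

Cauchy's formula on the circle $|p|=16\bar p$ now yields $\mathbb E|A_l|\le(16\bar p)^{-l}\exp(128\bar pn\varepsilon^2)$. The terms with $l\le K$ cancel between the two mixtures. Their total variation distance is thus at most $\sum_{l>K}\bar p^{\,l}\,\mathbb E|A_l|$, which gives the claim. ∎

## B Proof of Theorem 3.1

### B.1 Part 1

The upper bound is Proposition 3.5. For the lower bound, let all tasks be identical and constant in $z$. Give two decisions the values $(\delta,0)$ or $(0,\delta)$, and give all others the value $-b$. The Kullback–Leibler (KL) divergence between the two interactions is at most $nN\delta^2/2$. For $\delta=c/\sqrt{nN}$, Pinsker's inequality shows that one of them incurs regret at least $\delta/4$.

### B.2 Part 2

Let $m=|\mathcal Z|$ and $Y\sim\mathcal N(u,\sigma^2I_m)$. We construct a statistic $T(Y)$ such that, for every $u$,
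$$|\mathbb ET-\rho(u)|\le\frac{C\sigma}{\sqrt{\log N}},\qquad\mathbb E(T-\rho(u))^2\le C\sigma^2\sqrt N.\tag{4}$$

Fix an even Schwartz probability density $\chi$ whose characteristic function $\hat\chi$ is supported in $[-1,1]$. Put $\lambda^2=1+(\log N)/(4m)$. Define $H$ by its Fourier transform $\hat H(\omega)=\hat\chi(\omega/\lambda)e^{\omega^2/2}$, and set
$$T(y)=\int_{\mathbb R^m}\rho(y+\sigma w)\prod_jH(w_j)\,dw.$$
The convolution of $H$ with the standard normal density is $\lambda\chi(\lambda\,\cdot)$. Hence $\mathbb ET=\mathbb E\rho(u+\sigma\xi/\lambda)$ with $\xi\sim\chi^{\otimes m}$, and (1) gives the bias bound.

By Cauchy–Schwarz and Plancherel,
$$\int(1+|w|)|H(w)|\,dw\le C\big(\|\hat H\|_2+\|\hat H''\|_2\big)\le Ce^{\lambda^2}.$$
Since $\int H=1$, inequality (1) gives $|T(y)-\rho(y)|\le\sigma(Ce^{\lambda^2})^m\le C\sigma N^{1/4}$. Together with $\mathbb E(\rho(Y)-\rho(u))^2\le m\sigma^2$, this proves (4).

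In each task, query all pairs $(x,z)$ equally often. The averages $Y_\tau(x)\in\mathbb R^m$ then have $\sigma^2\le C/n$. Let $\hat F(x)=N^{-1}\sum_\tau T(Y_\tau(x))$. The summands are independent given the tasks, so
$$\mathbb E|\hat F(x)-F(x)|\le Cn^{-1/2}\big((\log N)^{-1/2}+N^{-1/4}\big).$$
Sum over $x$ and apply Lemma A.1 with $\mathcal X_0=\mathcal X$.

### B.3 Parts 3 and 4

We first find vectors $u_1,u_2,v_1,v_2$ for which
$$\Delta(t)\triangleq\rho(v_1+tu_1)-\rho(v_2+tu_2)$$
is positive at $t=0$ and vanishes either for all $|t|\ge1$ (*two-sided*) or for all $t\ge1$ (*one-sided*).

*Polyhedral $\rho$ of rank at least three.* Choose $u$ such that $u$ and $-u$ both lie in interiors of cones of linearity. Let $q_+$ and $q_-$ be the corresponding linear forms. These two forms do not determine $\rho$. Hence there are $v_1,v_2$ with $q_\pm(v_1)=q_\pm(v_2)$ and $\rho(v_1)>\rho(v_2)$. For large $|t|$, both vectors $v_i+tu$ lie in the cone of $u$, or both in that of $-u$, so their risks agree. Taking $u_1=u_2$ to be a large multiple of $u$ gives the two-sided case.

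*The remaining cases of part 4.* Here $\rho$ is not odd. An odd concave $\rho$ is linear. An odd $\rho$ of rank two is also linear, since it is determined by its values $\rho(b+au)=b+a\rho(u)$ on a plane. So choose $u$ with $\rho(u)+\rho(-u)\ne0$. The vector $(t-1)u$ and the constant vector $(t-1)\rho(u)$ have equal risks for $t\ge1$ and different risks at $t=0$. Ordering them suitably gives the one-sided case.

Transform the distributions of Lemma A.3 by $t=(k+1)s$ in the two-sided case, and by $t=(k+1)^2s^2$ in the one-sided case. Call the results $\pi_0$ and $\pi_1$. Their first $k/2$ moments agree, and $\Delta(t)=0$ at each of their nonzero atoms. They are supported in $|t|\le\bar t$, where $\bar t=k+1$ or $(k+1)^2$, respectively.

Put $\delta=c_0\sqrt{k/n}\,/\,\bar t$ for a small constant $c_0$. Fix decisions $x_1\ne x_2$, and define
$$f^t(x_i,\cdot)=\delta(v_i+tu_i)\quad(i=1,2),\qquad f^t=-b\ \text{ elsewhere}.\tag{5}$$
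Since $k\le Cn$, the two special rows are bounded by $b/2$ when $c_0$ is small. Let $g^t$ be $f^t$ with these rows exchanged. Writing $f^\pi$ for the law of $f^t$ when $t\sim\pi$, set
$$\Pi_1=\tfrac12f^{\pi_0}+\tfrac12g^{\pi_1},\qquad\Pi_2=\tfrac12f^{\pi_1}+\tfrac12g^{\pi_0}.$$
Since $\pi_1(\{0\})=0$, the decision $x_i$ is optimal for every task drawn from $\Pi_i$. Both distributions are therefore useful.

Lemma A.4 applies with $K=k/2$ and $\bar s=C\delta\bar t$. It gives $d_n(\Pi_1,\Pi_2)\le2^{-k/2}\le1/(4N)$.

Let $\Gamma_1$ and $\Gamma_2$ be the point masses at $f^0$ and $g^0$. Then $\Pi_i\ge\Gamma_i/4$, and Pinsker's inequality gives $d_n(\Gamma_1,\Gamma_2)\le C\sqrt n\,\delta\le1/4$. Finally, $r_{f^0}+r_{g^0}\ge\delta\Delta(0)$ everywhere.

Lemma A.2 yields $\mathcal R\ge c\delta$. This has order $(nk)^{-1/2}$ in the two-sided case and $(nk^3)^{-1/2}$ in the one-sided case. ∎

## C Proof of Theorem 3.2

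Let $L\ge0$ be the largest integer with
$$nh_L^{2\nu+d'}\ge C_1\Lambda^2\quad\text{and}\quad nNh_L^{2\nu+D}\ge C_1\Lambda^3,\tag{6}$$
where $C_1$ is a large constant. If there is none, the theorem follows from $r_f\le2B$. Otherwise $L+1\le C\Lambda$, and by maximality it suffices to prove regret $O(e_L)$.

**Parameters.** A level-$\ell$ probe covers $Q\times\mathcal Z$ by local fits of side $h_\ell$, with $\lceil C\Lambda e_\ell^{-2}\rceil$ queries per node. Its cost $b_\ell\le C\Lambda h_\ell^{-2\nu-d'}$ is nondecreasing in $\ell$. Each task selects
$$J_\ell=\min\Big\{2^{\ell d},\Big\lfloor\frac n{2(L+1)b_\ell}\Big\rfloor\Big\}$$
cubes at level $\ell$, so $p_\ell=J_\ell2^{-\ell d}$. This respects the budget, including the parent probes. By (6), $J_\ell\ge1$. If $p_\ell<1$, then $p_\ell\ge nh_\ell^{2\nu+D}/(C\Lambda^2)$, and so
$$\frac\Lambda{Np_\ell}\le\Big(\frac{h_L}{h_\ell}\Big)^{2\nu+D}.\tag{7}$$

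**Fitting error.** Generate in advance the noise of every possible probe, whether it is run or not. There are at most $C(nN)^2$ nodes in total. By (1), (3) and a Gaussian union bound, with probability at least $1-1/(nN)$,
$$\|\hat\rho_{\tau,\ell}-\rho_{f_\tau}\|_\infty\le Ce_\ell\quad\text{for all }\tau,\ell.$$
Condition on the tasks and on noise for which this holds. The sets $I_{\tau,\ell}$ remain independent. The conditional mean of (2) telescopes to $N^{-1}\sum_\tau\hat\rho_{\tau,L}$, which is within $Ce_L$ of $F$.

**Sampling error.** Take an $e_L$-net of size at most $(nN)^C$. Levels with $p_\ell=1$ have no sampling error. At any other level, the summands in (2) are bounded by $Ce_\ell/p_\ell$ and have variance at most $Ce_\ell^2/p_\ell$. By Bernstein's inequality and (7), the error of that level is at most
$$Ce_\ell\Big(\sqrt{\frac\Lambda{Np_\ell}}+\frac\Lambda{Np_\ell}\Big)\le Ce_L\Big(\frac{h_L}{h_\ell}\Big)^{D/2}.$$
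This holds for all levels and net points with probability at least $1-1/(nN)$. The errors sum to $O(e_L)$. Since $1/(nN)\le e_L$, Lemma A.1 completes the proof. ∎

## D Proof of Theorem 3.3

A *bump* is a translated and rescaled copy of a fixed smooth function with values in $[0,1]$, maximum $1$, and support inside an open cube.

The functions below have derivatives of order $j\le\lceil\nu\rceil$ bounded by $Cc_0M^{j-\nu}$, apart from a fixed smooth term of small amplitude. They therefore lie in the Hölder ball when $c_0$ is small. In case (S), we use only two fixed bumps of small amplitude, or one bump of width $1/M$ and height $c_0M^{-\nu}$. By scaling of the Sobolev norm, these also lie in the Matérn ball.

### D.1 The Search Term

We adapt the hidden-bump argument of Scarlett et al. (2017). Let all tasks be identical, so that the learner has $nN$ queries to one function. Put $M=\lceil(nN)^{1/(2\nu+D)}\rceil$ and $\varepsilon=c_0M^{-\nu}$.

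Divide $\mathcal X$ into $K=M^d\ge2$ cells with bumps $\phi_i$. Divide $\mathcal Z$ into $m=M^{d'}$ cells with bumps $\psi_j$. In case (S), take $m=1$ and $\psi_1\equiv1$ instead. Under $P_0$, draw independent uniform indices $j_1,\dots,j_K$ and use
$$f(x,z)=\varepsilon\sum_i\phi_i(x)\big(1-\psi_{j_i}(z)\big).$$
Under $P_i$, delete $\psi_{j_i}$ from the $i$-th summand. Then $\rho_f=\varepsilon\phi_i$.

Let $q=\lfloor m/(16\varepsilon^2)\rfloor$. Let $E_i$ be the event that $\hat x$ lies in cell $i$, or that this cell receives more than $q$ queries. It is determined by the interaction stopped before query $q+1$ in that cell is answered.

Under $P_i$, the index $j_i$ is independent of the interaction. By convexity, the KL divergence from $P_i$ to $P_0$ for the stopped interaction is at most $q\varepsilon^2/(2m)\le1/32$. Hence $P_i(E_i)\le P_0(E_i)+1/8$. Moreover,
$$\frac1K\sum_iP_0(E_i)\le\frac1K+\frac{nN}{K(q+1)}\le\frac12+16c_0^2\le\frac58.$$
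Some $i$ therefore has $P_i(E_i)\le3/4$, and the regret under $P_i$ is at least $\varepsilon/4$.

### D.2 The Risk Term

Fix two bumps $\phi_1,\phi_2$ on $\mathcal X$ with disjoint supports, and a small constant $b>0$. Given rows $u_1,u_2$ bounded by $b/2$, define
$$f(x,z)=\sum_{i=1}^2\phi_i(x)\big(b+u_i(z)\big),\quad\text{so that}\quad\rho_f(x)=\sum_{i=1}^2\phi_i(x)\big(b+\rho(u_i)\big).\tag{8}$$
The peak of the bump with the better row is optimal. Outside that bump, the regret is at least $|\rho(u_1)-\rho(u_2)|$.

**Case (S).** Take $a=1$, and insert the two special rows of (5) into (8). The two-sided argument of App. B.3 applies unchanged and gives $c(n\log N)^{-1/2}$.

**Case (W).** Take $a=d'/(8\nu+4d')$, and put
$$M=\lceil(nk)^{1/(2\nu+d')}\rceil,\qquad m=M^{d'},\qquad\varepsilon=c_0M^{-\nu}.$$
Then $n\varepsilon^2/m\le c_0^2/k$. For $n\ge n_0$, we also have $m\ge128(k+1)^2$.

With bumps $\psi_j$ in the $m$ cells of $\mathcal Z$, associate with $S\subset\{1,\dots,m\}$ the row $-\varepsilon\sum_{j\in S}\psi_j$. Its worst case is $0$ if $S=\emptyset$ and $-\varepsilon$ otherwise.

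Draw $s\sim\mu_i$, and include each $j$ in $S$ independently with probability $p=4(k+1)^2s^2/m$. Call the resulting law $Q_i$. Lemma A.3 gives $Q_0(\emptyset)\ge1/2$ and $\beta\triangleq Q_1(\emptyset)\le e^{-4}$. Apply Lemma A.5 with $K=k/2$, holding the other row fixed. For small $c_0$,
$$d_n(Q_0,Q_1)\le4^{-k}\exp\big(512(k+1)^2n\varepsilon^2/m\big)\le2^{-k}.$$

To make the maximizer exactly shared, remove the common mass at the empty set:
$$Q_i'=\frac{Q_i-\beta\delta_\emptyset}{1-\beta}.$$
Now $Q_1'(\emptyset)=0$ and $Q_0'(\emptyset)\ge2/5$, while the distance grows only by the factor $1/(1-\beta)$.

Draw the two rows from $\Pi_1=Q_0'\times Q_1'$ or from $\Pi_2=Q_1'\times Q_0'$. Under $\Pi_i$, the peak of $\phi_i$ is always optimal. Changing one row at a time gives $N\,d_n(\Pi_1,\Pi_2)\le3N2^{-k}\le1/4$.

Let $\Gamma_1=\delta_\emptyset\times Q_1'$ and $\Gamma_2=Q_1'\times\delta_\emptyset$. By the second moment in Lemma A.3, each $j$ belongs to $S\sim Q_1'$ with probability $4(k+1)/(m(1-\beta))$. By convexity, the KL divergence from the task with two empty sets to either $\Gamma_i$ is at most $Ckn\varepsilon^2/m\le Cc_0^2$. Thus $d_n(\Gamma_1,\Gamma_2)\le1/4$ for small $c_0$.

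Lemma A.2, with $w=2/5$ and $\Delta=\varepsilon$, gives $\mathcal R\ge\varepsilon/10$. Averaging this bound with that of App. D.1 proves the theorem. ∎

## E Proof of Theorem 3.4

The lower bound is Theorem 3.3, and we keep its value of $a$. For the upper bound, we construct an $n$-query statistic $T$, for any given $f$ and $x$, such that
$$|\mathbb ET-\rho_f(x)|\le C\varepsilon,\qquad\mathbb ET^2\le C\sqrt N,\qquad\varepsilon\asymp(n\log N)^{-\nu/(2\nu+d')}.\tag{9}$$

This suffices. Note that $\varepsilon\ge c/n$, and take a $(1/n)$-net $\mathcal X_0$ of size at most $n^C$. Each task draws $x_\tau$ uniformly from $\mathcal X_0$ and computes $T_\tau$ there. Put
$$\hat F(x)=\frac{|\mathcal X_0|}N\sum_\tau\mathbb 1\{x_\tau=x\}\,T_\tau.$$
Then $\mathbb E\max_{\mathcal X_0}|\hat F-F|\le C\varepsilon+C|\mathcal X_0|^2N^{-1/4}$. This is $O(\varepsilon)$ for $N\ge n^A$ with $A$ large, and Lemma A.1 applies.

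In case (S), (9) follows from (4) by querying all scenarios at $x$ equally often. It remains to treat case (W). Write $u=f(x,\cdot)$ and $u_*=\min u$. Let $\kappa=\lfloor(\log N)/12\rfloor$, and let $L$ be the largest integer with $2^{L(2\nu+d')}\le c_1n\kappa$, where $c_1\le1$ is a small constant. Put $\varepsilon=e_L\ge1/n$ and $m_\ell=2^{\ell d'}$.

We use *median elimination* (Even-Dar et al., 2006). Given $s$ arms and $\eta\le1$, it makes at most $Cs/\eta^2$ queries and returns, with probability at least $1/2$, an arm whose mean is within $\eta$ of the smallest. It is stated there for bounded rewards. Its proof uses the rewards only through Hoeffding's tail bound, which also holds for Gaussian noise.

**A cheap trial.** For each $\ell=0,\dots,L$:

1. Draw $s_\ell=\lceil m_\ell e_\ell^2/(\varepsilon\kappa)^2\rceil$ dyadic cells of $\mathcal Z$ of side $h_\ell$, uniformly with replacement.
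2. In each, make a local fit with $\lceil e_\ell^{-2}\rceil$ queries per node, and take its minimizer as a candidate.
3. Run median elimination on the candidates with tolerance $e_\ell$.
4. Average $\lceil8\varepsilon^{-2}\log n\rceil$ fresh observations of the winner.

The trial returns the smallest of the $L+1$ averages, denoted by $V$. Its cost is at most
$$C\varepsilon^{-2}\big(m_L/\kappa^2+(L+1)\log n\big).$$
The first term dominates for $n\ge n_0$, since $\log N\le n^a$. Thus $2\kappa$ independent trials cost at most $Cm_L/(\varepsilon^2\kappa)\le n$ when $c_1$ is small.

**The law of a trial.** Let $G(t)=P(V\le t)$. Every winner has true value at least $u_*$, so
$$G(u_*-\varepsilon)\le(L+1)n^{-4}\le\varepsilon/\kappa^2.\tag{10}$$

At level $\ell$, a fixed cell containing a minimizer of $u$ is drawn with probability at least $\frac12\min\{1,s_\ell/m_\ell\}$. Each of the following then has conditional probability at least $1/2$:

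- its candidate has value at most $u_*+Ce_\ell$, by (3);
- median elimination succeeds;
- the final average has nonpositive noise.

Hence $G(u_*+Ce_\ell)\ge\frac1{16}\min\{1,e_\ell^2/(\varepsilon\kappa)^2\}$. Choosing the least $\ell$ with $Ce_\ell\le y$ gives
$$G(u_*+y)\ge c\min\Big\{1,\frac{y^2}{\varepsilon^2\kappa^2}\Big\}\qquad\text{for }C\varepsilon\le y\le2B.\tag{11}$$

**Extrapolation.** All $2\kappa$ trials may miss the minimum, so we correct for this in expectation. Let $\mathsf T_\kappa$ be the Chebyshev polynomial of degree $\kappa$, and define
$$\mathsf P(g)=(1-g)^\kappa\,\frac{1-\mathsf T_\kappa(1-2g)}{2\kappa^2g}=\sum_{l<2\kappa}a_lg^l.$$
At $g=\sin^2\theta$, the fraction equals $\sin^2(\kappa\theta)/(\kappa^2\sin^2\theta)$. Therefore $\mathsf P(0)=1$, and on $(0,1]$,
$$0\le\mathsf P(g)\le\min\{e^{-\kappa g},1/(\kappa^2g)\}.\tag{12}$$
Markov's inequality for polynomials gives $|\mathsf P'|\le8\kappa^2$ on $[0,1]$. By the Chebyshev recurrence, the absolute coefficients of $\mathsf T_\kappa(1-2g)$ sum to at most $7^\kappa$. Hence $\sum_l|a_l|\le14^\kappa\le N^{1/4}$.

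From the trial outputs $V_1,\dots,V_{2\kappa}$, form
$$T=-B+\int_{-B}^B\sum_la_l\prod_{j=1}^l\mathbb 1\{V_j\le t\}\,dt.$$
Then $|T|\le CN^{1/4}$. By independence of the trials,
$$\mathbb ET-u_*=\int_{u_*}^B\mathsf P(G(t))\,dt-\int_{-B}^{u_*}\big(1-\mathsf P(G(t))\big)\,dt.$$
Both integrals are nonnegative. By (10) and the derivative bound, the second is at most $\varepsilon+16B\varepsilon$. By (11) and (12), the first is at most
$$C\varepsilon+\int_{C\varepsilon}^\infty\frac{\varepsilon^2}{cy^2}\,dy+2Be^{-c\kappa}.$$
The last term is $O(1/n)$ when $N\ge n^A$ with $A$ large. This proves (9). ∎

## F Proof of Proposition 3.5

Let $\bar f=N^{-1}\sum_\tau f_\tau$. Under either hypothesis, $F=\rho_{\bar f}$. By (1) and Lemma A.1, it suffices to estimate $\bar f$ uniformly and symmetrically in the tasks, and then apply $\rho$.

In the finite setting, query all pairs equally often and average over the tasks. The expected uniform error is $O((nN)^{-1/2})$.

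In the smooth setting, partition the domain into cubes of side $h\asymp(\Lambda/(nN))^{1/(2\nu+D)}$. These have $K\le Ch^{-D}$ interpolation nodes in total. Choose every query uniformly among the nodes. Estimate $\bar f$ at a node by $K/(nN)$ times the sum of the observations made there.

This estimate is unbiased given the tasks. By Bernstein's inequality, with probability at least $1-1/(nN)$, every node has error at most
$$C\sqrt{\frac{K\Lambda}{nN}}+\frac{CK\Lambda}{nN}\le Ch^\nu.$$
Now apply (3), and use an $h^\nu$-net in Lemma A.1. ∎
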